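# A Parametric Family of Semidefinite Optimization Problems on Which Path Following Takes $2^{n^{2-o(1)}}$ Algebraic or Geodesic Steps

Claude

*Autonomous unpublished manuscript*

**Abstract:** For linear optimization with $n$ inequalities, $2^n\,\mathrm{poly}(n)$ interior-point steps suffice for all data. We show that this does not extend to semidefinite optimization of order $n$, even when the steps are curved. For every large $n$ and every prescribed multiplicative neighborhood of the central path, we construct a strictly feasible problem with the following property. A continuous trajectory that traverses the neighborhood along algebraic arcs has total degree at least $2^{n^{2-o(1)}}$, and one that uses geodesics has at least that many pieces. Total degree $2^{n(n+1)/2}$ always suffices. The data are real and span a doubly exponential range. The proof constructs polygons with $M$ vertices and positive semidefinite rank $(\log M)^{1/2+o(1)}$, where the exponent $1/2$ is optimal.

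**Keywords:** Interior-Point Methods, Semidefinite Optimization, Central Path, Lower Bounds, Positive Semidefinite Rank

## 1. Introduction

We study the semidefinite optimization (SDO) problem

$$(P)\qquad \min\{C\bullet X:\ A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\}$$

together with its dual

$$(D)\qquad \max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.$$

The matrices are symmetric of order $n$, the $A_i$ are linearly independent, and both problems are strictly feasible. For each $\mu>0$ there is then a unique strictly feasible pair with $X(\mu)S(\mu)=\mu E$. These pairs form the central path [1].

Luo, Ma, Hu and Fu [2] carried a parametric kernel function of Achache [3] from linear optimization (LO) to SDO. Their large-update interior-point method (IPM) needs

$$O\Big(\sqrt n\,\log n\,\log\frac n\varepsilon\Big)\tag{1}$$

iterations, as many as in LO; see also [4, 5]. Work on kernel functions concentrates on the factor $\sqrt n\log n$. Our subject is the factor $\log(n/\varepsilon)$, and whether SDO behaves like LO there too.

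In LO this factor eventually becomes unnecessary. Allamigeon, Dadush, Loho, Natura and Végh [6] gave a path-following method that finds an exact solution in $2^n\,\mathrm{poly}(n)$ straight steps for all data. Exponentially many steps can be necessary, by Allamigeon, Benchimol, Gaubert and Joswig [7] and Allamigeon, Gaubert and Vandame [8].

In SDO, straight steps admit no such bound. Without strict complementarity an eigenvalue can behave like $\sqrt\mu$, and a segment follows it only over a bounded range of $\log\mu$. Curved steps can overcome this obstacle. Mohammad-Nezhad, Sampourmahani and Terlaky [9] use higher-order predictors and obtain, under a regularity assumption, a local bound that is doubly logarithmic in the accuracy. Elliptic arcs [10] and geodesics of the cone [11] have also been used as steps.

The question is therefore how complicated the path can be once curved steps are allowed. Its algebraic degree is at most $2^{O(n^2)}$, by Basu and Mohammad-Nezhad [12]. The only lower bound we know for following it with curved steps is the $2^{\Omega(n)}$ inherited from LO. Since the logarithmic barrier has parameter $n$ in both cases, one might expect $2^{\Theta(n)}$ to be the answer.

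We prove that the answer is $2^{n^{2-o(1)}}$ (Theorems 4.1 and 4.2). The lower bound applies to continuous trajectories that stay within a prescribed factor of the central path and consist of algebraic arcs or geodesics. For algebraic arcs we count total degree. The iterates need not be feasible, and the step directions are unrestricted.

For neighborhoods of polynomial width, including the one used in [2], our lower bound equals $(\log(n/\varepsilon))^{1-o(1)}$ at an accuracy with $\log(n/\varepsilon)=2^{n^{2-o(1)}}$. Thus (1) is nearly attained long after it has become irrelevant for LO. The data span a doubly exponential range, so polynomial complexity is not contradicted.

The main tool is a new kind of semidefinite representation. A linear lift of a polygon with $M$ vertices needs at least $\log_2M$ inequalities [13], and $O(\log M)$ suffice for regular polygons [14]. For semidefinite lifts, the known lower bound on the order is $\Omega(\sqrt{\log M})$, due to Fawzi and Safey El Din [15] after Gouveia, Parrilo and Thomas [16]. It is asked in [15] whether the square root can be removed for polytopes. Corollary 3.1 shows that it cannot.

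Section 2 contains a packing lemma for semidefinite factorizations and defines the trajectories. Section 3 constructs the polygons. Section 4 proves the iteration bounds, and Section 5 concludes.

We use the following notation. $S^n$ is the space of symmetric matrices of order $n$, $E$ is an identity matrix, $A\bullet B=\mathrm{Tr}(A^TB)$, $\preceq$ is the Löwner order, and $\|\cdot\|_2$ is the spectral norm. The bracket $[\,\cdot\,]$ equals $1$ if the enclosed statement holds and $0$ otherwise. Constants in $O(\cdot)$ are absolute unless stated otherwise.

## 2. Preliminaries

### 2.1. Some Results on Semidefinite Factorizations

For a nonnegative matrix $T$, let $\mathrm{rank}_{\rm psd}T$ be the least order of positive semidefinite matrices $Z_l,Y_k$ such that $T_{lk}=Z_l\bullet Y_k$ for all $l,k$. For the slack matrix of a polytope, this is the least order of a linear matrix inequality whose solution set projects onto the polytope [16].

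Multiplying rows or columns by positive numbers does not change $\mathrm{rank}_{\rm psd}$. If $T$ is partitioned into submatrices, then $\mathrm{rank}_{\rm psd}T$ is at most the sum of their values, as one sees by taking direct sums.

The next lemma fits $N$ nearly equal quadratic forms into a matrix of order about $\sqrt N$. The placement pattern is that of Ruzsa and Szemerédi [17]. Progression-free sets play a similar role in fast matrix multiplication [18].

**Lemma 2.1** *Let $\mathcal A\subseteq\{1,\dots,\rho\}$ contain no three-term arithmetic progression, and let $N\le\rho|\mathcal A|$. Suppose that*

$$T_{lk}=\sum_{j=1}^N\Delta_j^T(E+H_{lj})\Delta_j,\qquad \Delta_j=\Lambda_l(f_{kj}-g_{lj}),\tag{2}$$

*where $f_{kj},g_{lj}\in R^r$, $\Lambda_l\in R^{r\times r}$, $H_{lj}\in S^r$ and $\sum_j\|H_{lj}\|_2\le1$ for every $l$. Then $\mathrm{rank}_{\rm psd}T\le(4r+1)\rho$.*

**Proof:** Assign to the indices $j$ distinct pairs $(i,a)\in\{1,\dots,\rho\}\times\mathcal A$. Consider matrices with $\rho$ rows and $4\rho$ slots of $r$ columns each. There are left slots numbered $1,\dots,2\rho$ and right slots numbered $1-\rho,\dots,\rho$.

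For each $j=(i,a)$, place $f_{kj}^T$ in row $i$, in both the left slot $i+a$ and the right slot $i-a$. Fill the remaining entries with zeros and call the result $U_k$. Build $G_l$ from the $g_{lj}$ in the same way.

Let $\mathbf H_l$ be the symmetric matrix that has $H_{lj}$ in the two block positions joining the slots of $j$, for every $j$, and zeros elsewhere. Then $\|\mathbf H_l\|_2\le1$. With $\mathbf\Lambda_l=\mathrm{diag}(\Lambda_l,\dots,\Lambda_l)$, put

$$P_l=\tfrac12\mathbf\Lambda_l^T(E+\mathbf H_l)\mathbf\Lambda_l\succeq0 .$$

If row $i'$ occupies both slots of $j=(i,a)$, then $i'+a_1=i+a$ and $i'-a_2=i-a$ for some $a_1,a_2\in\mathcal A$. Hence $a_1+a_2=2a$, which forces $a_1=a_2=a$ and $i'=i$. It follows that

$$\mathrm{Tr}\big((U_k-G_l)P_l(U_k-G_l)^T\big)=T_{lk}.$$

The left side equals $Z_l\bullet Y_k$ for

$$Y_k=\begin{pmatrix}U_k^T\\E\end{pmatrix}\begin{pmatrix}U_k&E\end{pmatrix},\qquad Z_l=\begin{pmatrix}E\\-G_l\end{pmatrix}P_l\begin{pmatrix}E&-G_l^T\end{pmatrix}.$$

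Both matrices are positive semidefinite of order $4\rho r+\rho$. ∎

### 2.2. Kernel Functions and Trajectories

For $\Gamma\ge1$ define the neighborhood

$$\mathcal N(\Gamma)=\{(X,\mu):\ \mu>0,\ \Gamma^{-1}X(\mu)\preceq X\preceq\Gamma X(\mu)\}.$$

A *trajectory down to $\mu_*$* is a continuous curve in $\mathcal N(\Gamma)$ that starts with $\mu\ge1$ and ends with $\mu\le\mu_*$. We require neither feasibility of $X$ nor monotonicity of $\mu$.

A piece of a trajectory is an *algebraic arc of degree $d$* if its matrices $X$ lie on an irreducible complex algebraic curve of degree at most $d$. Segments have degree $1$, elliptic arcs have degree $2$, and polynomial or rational predictors of degree $d$ have degree $d$. A piece is a *geodesic arc* if its matrices lie on a curve $\{G\exp(sD)G^T:s\in R\}$ with $G$ nonsingular and $D$ real diagonal.

Kernel-based IPMs measure proximity by $\Psi(X,S,\mu)=\sum_i\varphi(v_i)$, where the $v_i^2$ are the eigenvalues of $XS/\mu$. The kernel function of [2, 3], normalized so that $\varphi(1)=\varphi'(1)=0$, is

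$$\varphi(t)=\frac{t^2-1}2+\frac{q^{1/t-1}-1}{\log q},\qquad q>1.\tag{3}$$

**Lemma 2.2** *Let $\varphi\ge0$, and suppose that $\varphi(t)\le\tau$ implies $a_0\le t\le a_1$, where $0<a_0\le1$. If $(X,S)$ is strictly feasible and $\Psi(X,S,\mu)\le\tau$, then $(X,\mu)\in\mathcal N(\Gamma)$ with $\Gamma=n(1+a_1^2)/a_0^2$. For (3) one may take $a_0=(\tau+3/2)^{-1}$ and $a_1=1+\sqrt{2\tau}$, for every $q>1$.*

**Proof:** The identity $(X-X(\mu))\bullet(S-S(\mu))=0$ gives

$$X\bullet S(\mu)+X(\mu)\bullet S\le n\mu(1+a_1^2).$$

Hence $X\preceq n(1+a_1^2)X(\mu)$ and $S\preceq n(1+a_1^2)S(\mu)$. Since $X\succeq a_0^2\mu S^{-1}$, the first claim follows.

For (3) we have $\varphi''\ge1$, so $\varphi(t)\ge(t-1)^2/2$. Also $q^x-1\ge x\log q$, so $\varphi(t)\ge1/t-3/2$. These two bounds give $a_1$ and $a_0$. ∎

So every level set of a coercive kernel function lies in some $\mathcal N(\Gamma)$. The large-update level sets $\Psi=O(n)$ of [2] have $\Gamma=n^{O(1)}$.

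## 3. A Parametric Family of Polygons

### 3.1. Digit Systems

A *digit system* consists of sets $\mathcal D_1,\dots,\mathcal D_N$ of at most $\beta$ integers each. Every digit is labeled *terminal* or *nonterminal*, and all digits of $\mathcal D_N$ are terminal. A *word* is a sequence $w=(w_1,\dots,w_J)$ with $w_j\in\mathcal D_j$ in which exactly the last digit is terminal. We write

$$|w|=J,\qquad p_j(w)=w_1+\dots+w_j,\qquad p(w)=p_J(w).$$

We require radii $r_0,\dots,r_N\ge1$ such that

$$r_{j-1}\ge100r_j,\qquad |d|\le r_{j-1}\ \ (d\in\mathcal D_j),\qquad |p(w)-p_j(w)|\le r_j\ \ (0\le j\le|w|).\tag{4}$$

A pair $(v,h)$, with $v$ a word and $h>0$, is *admissible* if for all $j\le|v|$ and all $d\in\mathcal D_j\setminus\{v_j\}$, the number $p_{j-1}(v)+d$ has distance at least $100r_j$ from the interval $[p(v)-h,\ p(v)]$.

Fix a parameter $\omega\ge2$ and put $t_w=\omega^{6p(w)}$.

**Lemma 3.1** *There is an absolute constant $c_0$ with the following property. If $\omega\ge c_0(N\beta)^2$, then the matrix*

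$$T_{(v,h),w}=\frac{(t_w-t_v)(t_w-\omega^{-6h}t_v)}{t_wt_v},$$

*whose rows are the admissible pairs and whose columns are the words, has the form (2) with $r=7\beta+1$.*

**Proof:** At each level we record several powers of $\omega^{p_j(w)}$. The powers $\pm3$ reproduce $T$ up to linear terms. We then show that these linear terms, and the squares of all the other coordinates, can be absorbed into the matrices $H_{lj}$. An expression containing $[w_j=d]$ or $[|w|\ge j]$ is read as zero when $|w|<j$.

*Step 1: the coordinates.* For $d\in\mathcal D_j$ and $e\in\{-3,\dots,3\}$ define

$$f_{j,d,e}(w)=c_{j,d,e}\,\omega^{e\,p_j(w)}[w_j=d],\qquad f_{j,*}(w)=\omega^{20r_{j-1}+p_{j-1}(w)}[|w|\ge j].$$

Padded with zeros, these form a vector $f_j(w)\in R^{7\beta+1}$.

For $|e|\le2$ let $c_{j,d,e}=\omega^{-6r_j}$. Put $\epsilon_0=0$ and $\epsilon_j=\omega^{-8r_j}$ for $j\ge1$. Let $\epsilon_{j,d}=1$ for terminal $d$ and $\epsilon_{j,d}=\epsilon_j$ otherwise. Define

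$$c_{j,d,\pm3}=\big(\epsilon_{j,d}-\epsilon_{j-1}\omega^{\mp6d}\big)^{1/2}.$$

By (4), $\epsilon_{j-1}\omega^{6|d|}\le\omega^{-2r_{j-1}}\le\epsilon_j/2$. Hence $\omega^{-5r_j}\le c_{j,d,\pm3}\le1$. The sum of squares telescopes:

$$\sum_{j,d}f_{j,d,\pm3}(w)^2=t_w^{\pm1}.\tag{5}$$

Fix an admissible pair $(v,h)$ and let $J=|v|$. Put $\sigma_e=1$ for $e\ge1$ and $\sigma_e=\omega^{-3h}$ for $e\le0$, and let $\lambda_e=\sigma_e\omega^{-e\,p(v)}$. Define the following functions of $w$:

$$\Delta_{j,d,e}=\lambda_e\big(f_{j,d,e}(w)-f_{j,d,e}(v)\big),\qquad \Delta_{j,*}=\lambda_1\big(f_{j,*}(w)-f_{j,*}(v)\big).$$

The scaling does not depend on $j$, so the vectors $\Delta_j$ have the form required in (2).

*Step 2: normalization.* For $j\le J$ let

$$\xi_j=\omega^{p_{j-1}(w)-p_{j-1}(v)}[|w|\ge j],\qquad z_j=\xi_j-1,\qquad z_{j,d,e}=\xi_j^e[w_j=d]-[v_j=d],$$

and let $g_{j,d}=p_{j-1}(v)+d-p(v)$. Then $\Delta_{j,d,e}=u_{j,d,e}z_{j,d,e}$ and $\Delta_{j,*}=u_jz_j$, where

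$$u_{j,d,e}=\sigma_ec_{j,d,e}\,\omega^{e\,g_{j,d}},\qquad \omega^{19r_{j-1}}\le u_j\le\omega^{21r_{j-1}}.$$

By (4), $|g_{j,d}|\le2r_{j-1}$ and $|g_{j,v_j}|\le r_j$. Therefore

$$u_{j,d,e}\ge\sigma_e\omega^{-7r_{j-1}},\qquad u_{j,v_j,3}\ge\omega^{-8r_j},\qquad u_{j,v_j,e}\le\sigma_e.\tag{6}$$

For $e=\pm3$, the last bound comes from (5) with $w=v$.

By (5), the row $T=T_{(v,h),\cdot}$ is the sum of $\lambda_e^2\big(f_{j,d,e}(w)^2-f_{j,d,e}(v)^2\big)$ over all $j$, all $d$ and $e=\pm3$. Thus

$$T-\sum_j\|\Delta_j\|^2=2\sum_{j\le J}\sum_{e=\pm3}u_{j,v_j,e}^2z_{j,v_j,e}-\sum_{j,d}\sum_{|e|\le2}\Delta_{j,d,e}^2-\sum_j\Delta_{j,*}^2.\tag{7}$$

Consider the ways of writing a function $\phi$ of $w$ as a linear combination of products of two coordinates, both taken from the same $\Delta_j$. Let $\nu(\phi)$ be the least possible sum of absolute values of the coefficients, with $\nu(\phi)=\infty$ if there is no such representation. The function $\nu$ is subadditive and absolutely homogeneous.

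Call $\phi$ *small* if $\nu(\phi)=O(N\beta/\omega)$. The right side of (7) has $O(N\beta)$ terms. It suffices to show that each is small, because (2) then holds with $\sum_j\|H_{lj}\|_2=O(N^2\beta^2/\omega)\le1$.

We use repeatedly the identity $z_{j,d,e+1}-z_{j,d,e}-[v_j=d]z_j=z_jz_{j,d,e}$. By (6), it gives, for $j\le J$ and $-3\le e\le2$,

$$\nu\big(c\,(z_{j,d,e+1}-z_{j,d,e}-[v_j=d]z_j)\big)\le1/\omega\quad\text{whenever } |c|\le\sigma_e\omega^{11r_{j-1}}.\tag{8}$$

*Step 3: digits other than $v_j$.* Let $j\le J$ and $d\ne v_j$. Write $g=g_{j,d}$ and

$$K=K_{j,d}=\omega^{2\max\{g,0\}+50r_j},$$

so that $1\le K\le\omega^{5r_{j-1}}$. We claim that

$$\nu(\sigma_eK_{j,d}\,z_{j,d,e})\le7/\omega\qquad(-3\le e\le3).\tag{9}$$

Since $d\ne v_j$, we have $z_{j,d,e}=-z_{j,d,e}\,z_{j,v_j,3}$. Hence

$$\nu(z_{j,d,e})\le\omega^{8r_j}/u_{j,d,e}.$$

Admissibility leaves two cases.

If $g\ge100r_j$, then $u_{j,d,3}\ge\omega^{3g-5r_j}$, so $\nu(Kz_{j,d,3})\le\omega^{63r_j-g}\le1/\omega$. Applying (8) with $c=\sigma_eK$ for $e=2,1,\dots,-3$ gives (9).

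If $g\le-h-100r_j$, then $K=\omega^{50r_j}$ and $u_{j,d,-3}\ge\omega^{295r_j}$, so $\nu(Kz_{j,d,-3})\le1/\omega$. In this case $h\le|g|\le2r_{j-1}$, so $K\le\sigma_e\omega^{11r_{j-1}}$ for every $e$. Applying (8) with $c=K$ for $e=-3,\dots,2$ gives (9).

*Step 4: the digit $v_j$.* For $j<J$, let $\gamma_{j,d}=\omega^{d-v_j}$ if $d$ is nonterminal and $\gamma_{j,d}=0$ otherwise. Then $\xi_{j+1}=\sum_d\gamma_{j,d}\,\xi_j[w_j=d]$. Since $d-v_j\le g_{j,d}+r_j$,

$$\omega^{42r_j}\max\{1,\gamma_{j,d}\}^2\le K_{j,d}\qquad(d\neq v_j).\tag{10}$$

We have $z_1=0$ and

$$z_{j+1}=z_j+\sum_{d\ne v_j}(\gamma_{j,d}-1)z_{j,d,1}.$$

By (9) and (10), $\nu(z_j)\le7N\beta/\omega$ for all $j\le J$. Hence

$$z_{j,v_j,1}=z_j-\sum_{d\ne v_j}z_{j,d,1}$$

is small. Now apply (8) with $c=\sigma_e$, first for $e=1,2$ and then for $e=0,-1,-2,-3$. This shows that

$$\sigma_ez_{j,v_j,e}\ \text{ is small for all } j\le J \text{ and all } e.\tag{11}$$

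By (6) and (11), every term of the first sum in (7) is small.

*Step 5: the squares $\Delta_{j,d,e}^2$.* For $e\in\{-2,-1,0\}$ take $(e',e'')=(-3,2e+3)$, and for $e=2$ take $(e',e'')=(3,1)$. Then $e'+e''=2e$ and $\sigma_e\le\min\{\sigma_{e'},\sigma_{e''}\}$. Consequently

$$\eta:=\frac{\sigma_e^2\,c_{j,d,e}^2}{\sigma_{e'}\sigma_{e''}\,c_{j,d,e'}\,c_{j,d,e''}}\le\omega^{-r_j}\le1/\omega .$$

If $j>J$ or $d\ne v_j$, then $\Delta_{j,d,e}^2=\eta\,\Delta_{j,d,e'}\Delta_{j,d,e''}$. If $d=v_j$, then

$$\Delta_{j,d,e}^2=\eta\,\Delta_{j,d,e'}\Delta_{j,d,e''}+u_{j,d,e}^2\big(z_{j,d,e'}+z_{j,d,e''}-2z_{j,d,e}\big).$$

In both cases the square is small, by (6) and (11).

Now let $e=1$. For $j\le J$,

$$\Delta_{j,d,1}^2=u_{j,d,1}^2\big(z_{j,d,2}-2[v_j=d]z_{j,d,1}\big).$$

If $d=v_j$, this is small by (6) and (11). Otherwise it is small by (9), since $u_{j,d,1}^2\le K_{j,d}$. For $j>J$,

$$\Delta_{j,d,1}^2=c_{j,d,1}\,\omega^{d-20r_{j-1}}\Delta_{j,*}\Delta_{j,d,1},$$

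and the coefficient is at most $1/\omega$.

*Step 6: the squares $\Delta_{j,*}^2$.* We have $\Delta_{1,*}=0$. For $1\le j<J$,

$$\Delta_{j+1,*}^2=\frac{u_{j+1}^2}{u_j^2}\Delta_{j,*}^2+u_{j+1}^2\sum_{d\ne v_j}\Big((\gamma_{j,d}^2-1)z_{j,d,2}-2(\gamma_{j,d}-1)z_{j,d,1}\Big).$$

The first coefficient is at most $1/\omega$. The remaining part is small by (9) and (10), since $u_{j+1}^2\le\omega^{42r_j}$.

For $J\le j<N$,

$$\Delta_{j+1,*}^2=\sum_{d\ \text{nonterminal}}\omega^{40r_j+2(p_j(w)-p(v))}[w_j=d].$$

If $j=J$, each of these digits differs from $v_J$. The summand equals $\omega^{40r_j+2g_{j,d}}z_{j,d,2}$, and (9) applies. If $j>J$, the summand equals $\omega^{46r_j+d-20r_{j-1}}\Delta_{j,*}\Delta_{j,d,1}$, whose coefficient is at most $1/\omega$.

All terms in (7) are therefore small. ∎

### 3.2. The Polygons

Lemma 3.1 treats an edge of a polygon when only one of its endpoints belongs to the digit system. To obtain all edges exactly, we interlace two systems.

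**Theorem 3.1** *There are absolute constants $c_1,c_2$ such that the following holds, with $L=200$. For every $N\ge2$ and every even $B\ge2$ there is an integer $M\ge B^N$ with this property. For every $\omega\ge c_1(NB)^2$ there are numbers $0<t_1<\dots<t_M=1$ such that*

$$t_{k+1}\ge\omega t_k,\qquad \log(1/t_1)=12L(L^2B)^N\log\omega,$$

*and*

$$\mathrm{rank}_{\rm psd}\big((t_k-t_l)(t_k-t_{l+1})\big)_{l<M,\;k\le M}\le B\sqrt N\,e^{c_2\sqrt{\log N}}.$$

**Proof:** Put $D_j=L^2(L^2B)^{N-j}$ for $0\le j\le N$. We define two digit systems.

- In *System I*, the digits $iD_j$ with $i$ even and $|i|\le B$ are terminal. For $j<N$ there are also the nonterminal digits $iD_j$ with $i$ odd and $|i|<B$. The radii are $r_j=D_j/L^2$.
- In *System II*, the digits $\pm LBD_j$ are terminal. The digits $iD_j$ with $i$ odd and $|i|<B$ are nonterminal for $j<N$ and terminal for $j=N$. The radii are $r_j=D_j/L$.

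In the two systems $r_{j-1}$ equals $BD_j$ and $LBD_j$, respectively. So (4) follows by downward induction on $j$. We may take $\beta=2B+1$.

Call $p(w)$ a point of type I or II according to the system of $w$. The two systems have the same nonterminal digits. Fix a nonterminal prefix of length $j-1$ with sum $o$. We claim that the points extending it lie in $[o-LBD_j,\ o+LBD_j]$, are distinct, alternate in type, and begin and end with type II.

Indeed, the two extreme points $o\pm LBD_j$ have type II. Between them lie the type I points $o+iD_j$ with $i$ even. Between two consecutive ones lies a single type II point if $j=N$. If $j<N$, there lies instead the cluster of a longer prefix, which has radius $LBD_{j+1}=D_j/L$. The claim follows by downward induction.

Let $M\ge B^N$ be the total number of points. They are integers, and they alternate in type.

Next let $p(v)$ be any point except the smallest, and let $p(v)-h$ be its predecessor. We show that $(v,h)$ is admissible in the system of $v$. Take $j\le|v|$ and $d\in\mathcal D_j\setminus\{v_j\}$, and put $o=p_{j-1}(v)$ and $a=o+d$.

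If $d>v_j$, then $a-p(v)\ge D_j-r_j\ge100r_j$. If $d<v_j$, it suffices to find a point $u$ with $a+Lr_j\le u<p(v)$. Since $p(v)\ge o+v_j-r_j$, the following choices work.

| System | Digit $d$ | Point $u$ |
|---|---|---|
| I | nonterminal | $a+D_j/L$ |
| I | terminal, $j<N$ | $a+D_j-D_j/L$ |
| I | terminal, $j=N$ | $a+D_j$ |
| II | $-LBD_j$ | $o-BD_j$ |
| II | odd multiple of $D_j$ | $a+D_j$ |

Let $t_1<\dots<t_M$ be the numbers $\omega^{6p}$ as $p$ runs through the points. Split the columns of the matrix in the theorem by type. For a given type, every pair $\{t_l,t_{l+1}\}$ has exactly one member of that type. Split the rows according to whether this is the upper or the lower member. We obtain four submatrices.

The two "upper" submatrices are, up to positive scalings, submatrices of the matrices in Lemma 3.1. Both systems are symmetric under $d\mapsto-d$, and

$$(t^{-1}-t_l^{-1})(t^{-1}-t_{l+1}^{-1})=\frac{(t-t_l)(t-t_{l+1})}{t^2\,t_l\,t_{l+1}}.$$

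So the two "lower" submatrices agree with the upper ones up to permutations and positive scalings.

Behrend [19] proved that $\{1,\dots,\rho\}$ contains a progression-free set of size $\rho\,e^{-O(\sqrt{\log\rho})}$. Hence Lemma 2.1 applies to each submatrix with $\rho\le\sqrt N\,e^{O(\sqrt{\log N})}$ and $r=14B+8$. This gives the rank bound.

Finally, divide all $t_k$ by $t_M$. The extreme points are $\pm LBD_1=\pm L(L^2B)^N$, which gives the formula for $\log(1/t_1)$. ∎

**Corollary 3.1** *For infinitely many $M$ there is a polygon with $M$ vertices that is the projection of the solution set of a linear matrix inequality of order*

$$\sqrt{\log M}\;e^{O(\sqrt{\log\log M})}.$$

**Proof:** Take $B=2$ and the polygon with vertices $(t_k,t_k^2)$. Its slack matrix is the matrix of Theorem 3.1 with one more row, and $N\le\log_2M$. ∎

## 4. Complexity Analysis of Path-Following Methods

We now minimize the second coordinate over a lift of one of these polygons. As in [6, 7], we locate the central path by comparing it with feasible points of similar objective value.

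**Lemma 4.1** *Let $\Gamma\ge1$ and $\kappa=(n+2)\Gamma$. Let $0<t_1<\dots<t_M=1$, with $M\ge3$, satisfy $t_{k+1}\ge\kappa^{10}t_k$. Suppose that the matrix $\big((t_k-t_l)(t_k-t_{l+1})\big)$ has positive semidefinite rank at most $n-4$.*

*Then there is a strictly feasible pair (P), (D) of order $n$ with the following property. Every trajectory in $\mathcal N(\Gamma)$ down to $t_1^2$ contains $M-1$ pieces, with pairwise disjoint sets of matrices $X$, such that*

$$Q(X)=\kappa^5X_{22}^2-X_{11}X_{33}$$

*is positive at the start and negative at the end of each piece.*

**Proof:** Let $Z_l,Y_k$ be a factorization of order at most $n-4$. After restricting all these matrices to the range of $\sum_kY_k$, we may assume that this sum is positive definite. Define matrices of order $n$ by

$$X_k=\mathrm{diag}(1,t_k,t_k^2)\oplus Y_k\oplus\zeta_kE,$$

where the numbers $\zeta_k>0$ are chosen so that all $X_k$ have the same trace. Let $A_i\bullet X=b_i$ be independent equations for the affine hull of the $X_k$, and let $C\bullet X=X_{33}$.

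The average of the $X_k$ is strictly feasible for (P). The trace is constant on the affine hull, so $E$ lies in the span of the $A_i$. Hence $S=C+E$ is strictly feasible for (D).

The identities $Z_l\bullet Y_k=(t_k-t_l)(t_k-t_{l+1})$ extend to the affine hull. So every feasible $X$ satisfies

$$X_{11}=1,\qquad X_{33}-(t_l+t_{l+1})X_{22}+t_lt_{l+1}\ge0\quad(l<M).\tag{12}$$

For $\mu\in[t_1^2,1]$ there is a feasible $X'$ with $X'_{33}=\mu$, namely a convex combination of $X_1$ and $X_M$. Every such $X'$ satisfies

$$0\le\mu\,X'\bullet X(\mu)^{-1}=X'\bullet S(\mu)=(n+1)\mu-X_{33}(\mu).$$

Hence $X_{33}(\mu)\le(n+1)\mu$ and $X'\preceq(n+1)X(\mu)$. In particular, $X_{33}(\mu)\ge\mu/(n+1)$.

Choosing $X'=X_k$ gives $X_{22}(t_k^2)\ge t_k/(n+1)$. On the other hand, (12) gives $X_{22}(t_kt_{k+1})\le(n+2)t_k$. So every $(X,\mu)\in\mathcal N(\Gamma)$ with $\mu\in[t_1^2,1]$ satisfies

$$\kappa^{-1}\le X_{11}\le\kappa,\qquad \mu/\kappa\le X_{33}\le\kappa\mu,\tag{13}$$

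and

$$\frac{X_{22}^2}{X_{11}X_{33}}\ge\kappa^{-4}\ \text{ if }\mu=t_{k+1}^2,\qquad \frac{X_{22}^2}{X_{11}X_{33}}\le\kappa^4\frac{t_k}{t_{k+1}}\le\kappa^{-6}\ \text{ if }\mu=t_kt_{k+1}.$$

Thus $Q>0$ in the first case and $Q<0$ in the second.

For $k<M$, let the $k$-th piece end when $\mu$ first equals $t_kt_{k+1}$. Let it start at the last earlier moment with $\mu=t_{k+1}^2$. By (13), along this piece $X_{33}$ lies in $[t_kt_{k+1}/\kappa,\ \kappa t_{k+1}^2]$. These intervals are pairwise disjoint. ∎

**Theorem 4.1** *For every sufficiently large $n$ there is an integer $M=M(n)$ with*

$$\log_2M\ge n^2e^{-O(\sqrt{\log n})}$$

*such that the following holds. For every $\Gamma\ge1$ there are a strictly feasible pair (P), (D) of order $n$, with real data, and a number $\mu_*$ with*

$$M\le\log(1/\mu_*)\le M^{1+O(1/\sqrt{\log n})}\log(2\Gamma),\tag{14}$$

*having this property. If a trajectory in $\mathcal N(\Gamma)$ down to $\mu_*$ consists of algebraic arcs of degrees $d_1,\dots,d_K$ and of $K'$ geodesic arcs, in any order, then*

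$$\sum_{i=1}^K(2d_i+1)+\frac{n(n+1)}2K'\ \ge\ M.\tag{15}$$

**Proof:** Let $B$ be the least even integer with $B\ge e^{\sqrt{\log n}}$. Let $N$ be the largest integer with

$$B\sqrt N\,e^{c_2\sqrt{\log N}}\le n-4.$$

Then $N\ge n^2e^{-O(\sqrt{\log n})}$ and $NB\le n^2$. For large $n$, Theorem 3.1 applies with $\omega=\kappa^{10}$, where $\kappa=(n+2)\Gamma$. The resulting number $M\ge B^N$ does not depend on $\Gamma$.

Take the problem of Lemma 4.1 and $\mu_*=t_1^2$. Then

$$2(M-1)\log\omega\le\log(1/\mu_*)=24L(L^2B)^N\log\omega.$$

Since $(L^2B)^N\le M^{1+2\log L/\log B}$, this proves (14).

It remains to count the $M-1$ pieces given by Lemma 4.1. They contain pairwise distinct zeros of $Q$. If an arc contains a whole piece, then $Q$ does not vanish identically on that arc.

By Lemma A.1(i), an algebraic arc of degree $d_i$ therefore contains at most $2d_i$ whole pieces. On a geodesic, $Q$ is a real exponential sum with at most $n(n+1)/2$ terms. By Lemma A.2, a geodesic arc contains at most $n(n+1)/2-1$ whole pieces.

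Every other piece contains one of the $K+K'-1$ junctions between arcs. Adding these counts gives (15). ∎

**Corollary 4.1** *Fix a constant $c>0$. Consider a method that, on every strictly feasible SDO problem, starts at the center for $\mu=1$ and produces a trajectory in $\mathcal N(n^c)$ down to $\varepsilon/n$. Suppose that each step is a geodesic arc or an algebraic arc of degree at most $2^{cn}$. Then for all large $n$ there are a problem of order $n$ and an accuracy $\varepsilon$, with $\log(n/\varepsilon)\ge2^{n^{2-o(1)}}$, for which the method takes at least*

$$\big(\log(n/\varepsilon)\big)^{1-o(1)}$$

*steps. In particular, if the method has an iteration bound $C(n)\big(\log\log(n/\varepsilon)\big)^{c}$ for all data, then $C(n)\ge2^{n^{2-o(1)}}$.*

**Proof:** Apply Theorem 4.1 with $\Gamma=n^c$, and let $\varepsilon=n\mu_*$. By (14), $\log(n/\varepsilon)=M^{1+o(1)}$. By (15), the number of steps is at least $M^{1-o(1)}$. Finally, $(\log\log(n/\varepsilon))^c=M^{o(1)}$. ∎

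The exponent $2$ cannot be improved for total degree. The upper bound in the next theorem is a standard Bézout estimate; compare [12].

**Theorem 4.2** *Let $D(n,\Gamma)$ be the least integer $D$ such that, for every strictly feasible pair of order $n$ and every $\mu_*\in(0,1)$, some trajectory in $\mathcal N(\Gamma)$ down to $\mu_*$ consists of algebraic arcs of total degree at most $D$. For all sufficiently large $n$ and all $\Gamma\ge1$,*

$$n^2e^{-O(\sqrt{\log n})}\ \le\ \log_2D(n,\Gamma)\ \le\ \frac{n(n+1)}2 .$$

**Proof:** By (15), $D(n,\Gamma)\ge M/3$. This gives the lower bound.

For the upper bound we use the central path itself. The triples $(X,S,\mu)$ that satisfy the linear constraints form an affine space of dimension $n(n+1)/2+1$. In this space the path solves the $n(n+1)/2$ quadratic equations

$$XS+SX=2\mu E.$$

At a central point, diagonalize $X$ and $S$ simultaneously, with eigenvalues $x_i,s_i>0$. A vector in the kernel of the Jacobian with respect to $(X,S)$ satisfies

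$$(x_i+x_j)\Delta S_{ij}=-(s_i+s_j)\Delta X_{ij},\qquad \Delta X\bullet\Delta S=0,$$

and hence is zero. So the path is a connected set of nonsingular points of the zero set, and it lies in a single irreducible component of dimension one. By Lemma A.1(ii), its projection to the $X$-space is an algebraic arc of degree $2^{n(n+1)/2}$. ∎

For LO the same argument uses only the $n$ equations $x_is_i=\mu$, and the corresponding quantity is at most $2^n$.

## 5. Conclusion

LO with $n$ inequalities and SDO of order $n$ share the iteration bound (1), but their data-independent complexities differ. The total degree needed to follow the central path is at most $2^n$ in LO, and is $2^{n^{2-o(1)}}$ in the worst case in SDO. Changing the kernel function or widening the neighborhood by any prescribed factor does not alter this.

The result concerns path following with real data and extremely high accuracy. It gives no lower bound for methods that leave the neighborhood. For fixed $B$, the only loss against $2^{\Omega(n^2)}$ comes from the progression-free sets in Lemma 2.1. Whether that loss can be removed remains open.

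## Appendix (Some Technical Lemmas)

**Lemma A.1** (Bézout's theorem; see [20]) *(i) An irreducible complex algebraic curve of degree $d$ is either contained in a given quadric or meets it in at most $2d$ points. (ii) Every irreducible component of the zero set of $k$ polynomials of degree at most $2$ has degree at most $2^k$. Taking the closure of an affine image does not increase the degree.*

**Lemma A.2** *A function $\sum_{i=1}^k\alpha_ie^{\theta_is}$ with real $\alpha_i,\theta_i$ either vanishes identically or has at most $k-1$ real zeros.*

**Proof:** Divide by $e^{\theta_ks}$, differentiate, and use Rolle's theorem and induction on $k$. ∎

## References

[1] De Klerk, E.: Aspects of Semidefinite Programming. Kluwer, Dordrecht (2002)

[2] Luo, X., Ma, G., Hu, X., Fu, Y.: A parametric kernel function yielding the best known iteration bound of interior-point methods for semidefinite optimization. *Am. J. Appl. Math.* 4(6), 316-323 (2016)

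[3] Achache, M.: A new parameterized kernel function for LO yielding the best known iteration bound for a large-update interior point algorithm. *Afrika Mat.* 27, 591-601 (2016)

[4] Bai, Y. Q., El Ghami, M., Roos, C.: A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization. *SIAM J. Optim.* 15(1), 101-128 (2004)

[5] Peng, J., Roos, C., Terlaky, T.: Self-regular functions and new search directions for linear and semidefinite optimization. *Math. Program.* 93(1), 129-171 (2002)

[6] Allamigeon, X., Dadush, D., Loho, G., Natura, B., Végh, L. A.: Interior point methods are not worse than Simplex. arXiv:2206.08810

[7] Allamigeon, X., Benchimol, P., Gaubert, S., Joswig, M.: Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.* 2(1), 140-178 (2018)

[8] Allamigeon, X., Gaubert, S., Vandame, N.: No self-concordant barrier interior point method is strongly polynomial. *Proc. 54th ACM STOC* (2022)

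[9] Mohammad-Nezhad, A., Sampourmahani, P., Terlaky, T.: Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization. arXiv:2611.07080

[10] Yamashita, M., Yang, Y.: A one-factorization predictor-corrector long-step arc-search method and a curvature-amplified variant for semidefinite programming with a homogeneous self-dual embedding. arXiv:2609.34275

[11] Permenter, F.: A geodesic interior-point method for linear optimization over symmetric cones. arXiv:2008.08047

[12] Basu, S., Mohammad-Nezhad, A.: On the central path of semidefinite optimization: degree and worst-case convergence rate. arXiv:2105.06630

[13] Goemans, M. X.: Smallest compact formulation for the permutahedron. *Math. Program.* 153(1), 5-11 (2015)

[14] Ben-Tal, A., Nemirovski, A.: On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26(2), 193-205 (2001)

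[15] Fawzi, H., Safey El Din, M.: A lower bound on the positive semidefinite rank of convex bodies. *SIAM J. Appl. Algebra Geom.* 2(1), 126-139 (2018)

[16] Gouveia, J., Parrilo, P. A., Thomas, R. R.: Lifts of convex sets and cone factorizations. *Math. Oper. Res.* 38(2), 248-264 (2013)

[17] Ruzsa, I. Z., Szemerédi, E.: Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai* 18, 939-945 (1978)

[18] Coppersmith, D., Winograd, S.: Matrix multiplication via arithmetic progressions. *J. Symbolic Comput.* 9(3), 251-280 (1990)

[19] Behrend, F. A.: On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA* 32, 331-332 (1946)

[20] Fulton, W.: Intersection Theory, 2nd edition. Springer, Berlin (1998)
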